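# GLOBAL COMPLEXITY OF SPLITTING FOR MONOTONE COMPLEMENTARITY PROBLEMS FROM THE LOCAL GROWTH MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a polyhedral maximal monotone operator $T$, Robinson's local upper Lipschitz modulus of $T^{-1}$ governs the asymptotic rate of splitting methods for $0\in T(z)$, but not the time before that rate sets in. We show that for monotone linear complementarity problems this modulus also controls the global complexity of a suitable first-order method. Let $T(z)=\mathcal T(z)+Mz+q$, where $M\ne0$ is monotone and $\mathcal T$ is maximal monotone and acts coordinatewise. Let $\chi$ be $\|M\|$ times the largest norm of the pseudoinverse of a principal submatrix of $M$. Given $\|M\|$, $\chi$ and a bound $R$ on the initial distance to a solution, the method reaches residual $\varepsilon$ with $O(\chi^2\log^3(2+\|M\|R/\varepsilon))$ resolvents of $\mathcal T$ and products with $M$ and $M^\top$. The implied constant is absolute. No co-coercivity, uniqueness or nondegeneracy is assumed.

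For an arbitrary polyhedral maximal monotone $\mathcal T$ plus a polyhedral co-coercive $h$, we obtain a bound linear in the primal-dual modulus, using resolvents of both operators. If separability and co-coercivity are both dropped, no deterministic method that accesses $\mathcal T$ through its resolvents has a bound of this type.

**Keywords.** Monotone operator, linear complementarity problem, splitting algorithm, upper Lipschitz continuity, proximity theorem, global complexity.

## 1. Introduction.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\|\cdot\|$ for the spectral norm, and $N_C$ for the normal cone mapping of a convex set $C$. A multifunction is *polyhedral* if its graph is a finite union of convex polyhedra. We consider the inclusion

$$0\in T(z),\qquad T=\mathcal T+h, \tag{1.1}$$

where $\mathcal T$ is maximal monotone on $\mathbb R^n$ and $h$ is monotone and Lipschitz continuous. Its solution set is denoted by $\bar Z$. A vector $w\in T(z)$ is called a *residual* at $z$. The choice $\mathcal T=N_{\mathbb R^n_+}$, $h(z)=Mz+q$ gives the monotone linear complementarity problem (LCP).

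Robinson [16] proved that for polyhedral $T$ there is a single number $\alpha$ such that every $\bar w$ in the range of $T$ has a radius $\delta>0$ with

$$\operatorname{dist}(T^{-1}(\bar w),z)\le\alpha|w-\bar w|\quad\text{whenever } w\in T(z),\ |w-\bar w|<\delta. \tag{1.2}$$

We call any such $\alpha$ a *growth modulus* of $T^{-1}$. From conditions of this kind, Zhu [20] deduced linear convergence of the forward-backward iteration

$$z^{k+1}=(I+\mathcal T)^{-1}(I-h)(z^k) \tag{1.3}$$

when $\mathcal T$ and $h$ are polyhedral and $h$ is co-coercive with modulus greater than $\frac12$. Complementing Luque [13], Zhu also showed that proximal point iterates with step $c$ converge with asymptotic factor at most $(1+c^2/\alpha^2)^{-1/2}$. Tseng [19] obtained linear rates for extragradient and matrix splitting methods.

These rates take effect only when the residual is below $\delta$, and $\delta$ can be arbitrarily small while $\alpha$ stays fixed. Take the LCP with $M=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ and $q=(\theta,\theta)$. Started at $(1,1)$, iteration (1.3) gives $z^k=(1-k\theta)(1,1)$, with constant residual $q$, for all $k<1/\theta$. Yet $\alpha=2$ is a growth modulus for every $\theta$.

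Global estimates have been studied mainly for linear programming. The linear rate of Applegate, Hinder, Lu and Lubin [2] involves a Hoffman constant that depends on the cost and the right-hand side; see also Hinder [7]. Lu and Yang [12] bound the slow initial phase in terms of the distance to degeneracy. The closest work is by Cole, Hertrich, Tao and Végh [4]. Their first-order method depends only logarithmically on the cost, the right-hand side and the accuracy. Its iteration count is polynomial in the dimensions and cubic in a circuit imbalance measure, which reflects all submatrices of the constraint matrix.

In this paper we ask whether the local modulus in (1.2) is enough for a global bound. For a nonzero monotone matrix $M$, meaning $\langle z,Mz\rangle\ge0$ for all $z$, put

$$\alpha(M):=\max_{\emptyset\ne J\subset\{1,\dots,n\}}\|M_{JJ}^\dagger\|,\qquad \chi:=\|M\|\,\alpha(M)\ge1, \tag{1.4}$$

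where $\dagger$ is the Moore–Penrose inverse. For the LCP, $\alpha(M)$ is exactly the least growth modulus. Zhu's asymptotic factor with $c=1/\|M\|$ therefore corresponds to $O(\chi^2\log(1/\varepsilon))$ iterations. We construct a first-order method that attains this count from the start, up to two more logarithmic factors.

Rewriting the LCP as a convex program does not by itself give such a result. It brings in the nonprincipal submatrices of $M$, and these can be arbitrarily ill conditioned while $\chi$ is bounded. The main step is a proximity theorem that avoids them.

We use the following standard facts.

**Proposition 1.1** [18, Chapter 12]. *A monotone $G$ is maximal if and only if $I+G$ is onto. In that case:*

(a) *$(I+G)^{-1}$ is nonexpansive, and the values of $G$ are closed and convex.*

(b) *The closure $\Omega$ of the domain of $G$ is convex, and $N_\Omega(p)$ is the recession cone of $G(p)$ whenever $G(p)\ne\emptyset$.*

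(c) *If $G^{-1}$ maps bounded sets to bounded sets, then $G$ is onto.*

**Assumption 1.2** (blanket assumptions for Sections 2 and 3).

(a) *$\mathcal T(z)=\mathcal T_1(z_1)\times\dots\times\mathcal T_n(z_n)$, with each $\mathcal T_j$ maximal monotone on $\mathbb R$.*

(b) *$h(z)=Mz+q$, with $M$ monotone and nonzero.*

(c) *$\bar Z\neq\emptyset$.*

The $\mathcal T_j$ need not be polyhedral. Arithmetic is exact, and all constants hidden by $O(\cdot)$ are absolute.

Section 2 identifies the modulus and proves the proximity theorem. Section 3 describes the method and establishes its complexity. Section 4 treats nonseparable polyhedral operators, including those of [20], and shows that some structural assumption is necessary.

## 2. Fundamental Properties.

Write $\alpha=\alpha(M)$. For vectors, $a\sqsubseteq b$ means that each $a_j$ lies between $0$ and $b_j$. A monotone matrix has the same kernel as its transpose, because its symmetric part vanishes on that kernel.

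**Lemma 2.1** (nested submatrices). *If $\emptyset\neq J\subset I$, then $\|M_{IJ}^\dagger\|\le\alpha$.*

*Proof.* Choose a minimal $I'$ with $J\subset I'\subset I$ and $\ker M_{I'J}=\ker M_{IJ}$. If $v\in\ker M_{I'I'}$, then $v^\top M_{I'J}=0$. By minimality, no row of $M_{I'J}$ indexed outside $J$ is a combination of the others. So $v$ is supported in $J$, and $v_J\in\ker M_{IJ}$.

Hence any $x\in\mathbb R^J$ orthogonal to $\ker M_{IJ}$ is, after extension by zeros, orthogonal to $\ker M_{I'I'}$. This gives $|x|\le\alpha|M_{I'J}x|\le\alpha|M_{IJ}x|$. $\square$

The next estimate is a form of Hoffman's bound [9].

**Lemma 2.2** (complementary boxes). *Let $P=\prod P_j$ and $Q=\prod Q_j$ be products of closed intervals such that, for each $j$, one of $P_j,Q_j$ is a point. If $\Omega=\{d\in P\mid Md\in Q\}$ is nonempty, then*

$$\operatorname{dist}(\Omega,p)\le\alpha|Mp-r|\qquad\forall p\in P,\ r\in Q.$$

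*Proof.* Let $d$ be the projection of $p$ on $\Omega$. Write $p-d=\nu+M^\top\lambda$ with $\nu\in N_P(d)$, $\lambda\in N_Q(Md)$ and $|\lambda|$ minimal. Let $J_0$ be the set of $j$ for which $P_j$ is not a point, and put

$$J=\{j\in J_0\mid\nu_j=0\},\qquad I=J_0\cup\operatorname{supp}\lambda.$$

Small changes of $\lambda_i$ for $i\in I$, and of $\nu_j$ for $j\notin J$, stay within the normal cones. Minimality therefore makes $\lambda_I$ orthogonal to $\ker M_{IJ}^\top$. Since $M_{IJ}^\top\lambda_I=(p-d)_J$, Lemma 2.1 gives $|\lambda|\le\alpha|p-d|$. (If $J=\emptyset$, then $\lambda=0$.) Finally,

$$|p-d|^2=\langle\nu,p-d\rangle+\langle\lambda,r-Md\rangle+\langle\lambda,Mp-r\rangle\le\alpha|p-d|\,|Mp-r|.\qquad\square$$

**Proposition 2.3** (the modulus of an LCP). *For $\mathcal T=N_{\mathbb R^n_+}$, the least growth modulus of $T^{-1}$ is $\alpha(M)$.*

*Proof.* Changing $q$ only translates the residuals. So it suffices to consider $\bar w=0$ and every $q$ with $\bar Z\ne\emptyset$.

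For each $J$, let $P^J=\{z\ge0\mid z_{J^c}=0\}$ and $Q^J=\{r\ge-q\mid r_J=-q_J\}$. Then $w\in T(z)$ if and only if $z\in P^J$ and $Mz-w\in Q^J$ for some $J$. The sets $MP^J-Q^J$ are closed. For small $w$, only those containing $0$ can therefore occur, and Lemma 2.2 gives (1.2).

Conversely, let $J$ attain the maximum in (1.4). Let $\bar z$ be the indicator vector of $J$, and choose $q$ so that $M\bar z+q$ is the indicator vector of $J^c$. Near $\bar z$, the set $\bar Z$ coincides with $\bar z+\ker M_{JJ}$. Take a small $d\neq0$ supported in $J$, orthogonal to $\ker M_{JJ}$, with $|d|=\alpha|M_{JJ}d|$. Then $(M_{JJ}d,0)\in T(\bar z+d)$ and $\operatorname{dist}(\bar Z,\bar z+d)=|d|$. $\square$

**Example 2.1.** For $0<\theta\le\frac12$, let

$$M=\begin{pmatrix}0&1&1&1\\-1&0&1&1+\theta\\-1&-1&0&1\\-1&-1-\theta&-1&0\end{pmatrix}.$$

The nonzero singular values of the proper principal submatrices are at least $1$. The two double singular values of $M$ are at most $3$ and have product $1-\theta$. Hence $\chi\le18$. However, the inverse of the upper right $2\times2$ block has norm at least $1/\theta$. Since $M(0,0,1,-1)=(0,-\theta,-1,-1)$, the circuit imbalance of $(M,-I)$ is also at least $1/\theta$.

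We now rewrite the problem in two steps. Multiply $T$ by a positive constant so that $\|M\|=\frac14$; then $\alpha=4\chi$. Write $M=K+B^2$, with $K$ skew and $B$ symmetric positive semidefinite. On $\mathbb R^{2n}$ define

$$F=\mathcal G+A,\qquad \mathcal G(z,t)=(\mathcal T(z)+q,\ t),\qquad A=\begin{pmatrix}K&B\\-B&0\end{pmatrix}. \tag{2.1}$$

The matrix $A$ is skew with $\|A\|\le1$. The operator $\mathcal G$ acts coordinatewise and is the identity on the coordinates $j>n$. Moreover,

$$(w,e)\in F(z,t)\iff t=Bz+e\ \text{ and }\ w-Be\in T(z). \tag{2.2}$$

Next, take two copies of the variable and form the *doubled operator*

$$D(x,y)=\big(\mathcal G(x)+Ay,\ \mathcal G(y)+Ax\big). \tag{2.3}$$

This is the maximal monotone operator of a skew-symmetric saddle function, in the spirit of Krauss [10]. Its advantage over $F$ is that $x$ and $y$ can be measured on different scales without changing the coupling matrix. Its drawback is that its own growth modulus involves nonprincipal submatrices. We shall show that they do no harm when $D$ is compared with $F$.

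**Lemma 2.4** (shortening). *Let $p,r,\ell\in\mathbb R^{2n}$ satisfy $\ell_j\ge\min\{|p_j|,|r_j|\}$ for $j\le n$ and $\ell_j\ge\max\{|p_j|,|r_j|\}$ for $j>n$. Then there is a vector $d$ such that, with $p'=p-d$ and $r'=r-Ad$:*

(a) *$d\sqsubseteq p$, $Ad\sqsubseteq r$, and $d_j(Ad)_j=0$ for all $j$;*

(b) *$|p'_j|\ge\min\{|p_j|,\ell_j\}$ and $|r'_j|\ge\min\{|r_j|,\ell_j\}$ for all $j$;*

(c) *$|p'|\le2\alpha|Ap-r|+5\alpha|\ell|$.*

*Proof.* Move $p_j$ and $r_j$ toward zero by $\ell_j$, stopping at zero. The resulting vectors have the form $(\tilde p,0)$ and $(\tilde r,0)$, where $\tilde p,\tilde r\in\mathbb R^n$ have disjoint supports.

Apply Lemma 2.2 to the boxes $\{a\mid a\sqsubseteq\tilde p\}$ and $\{a\mid a\sqsubseteq\tilde r\}$, for which $0\in\Omega$. It yields $\tilde d\sqsubseteq\tilde p$ with $M\tilde d\sqsubseteq\tilde r$ and

$$|\tilde p-\tilde d|\le\alpha|M\tilde p-\tilde r|\le\alpha\big(|K\tilde p-\tilde r|+|B\tilde p|\big)\le2\alpha|A(\tilde p,0)-(\tilde r,0)|\le2\alpha\big(|Ap-r|+2|\ell|\big).$$

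Disjointness gives $\langle\tilde d,M\tilde d\rangle=0$, hence $B\tilde d=0$. So $d=(\tilde d,0)$ has $Ad=(M\tilde d,0)$, and (a) and (b) follow. For (c), use $|p'|\le|\ell|+|\tilde p-\tilde d|$. $\square$

The conclusion of the next theorem resembles the proximity theorems of linear programming [5]. Their proofs remove conformal circuits of the whole constraint matrix. Here only complementary directions may be removed, so we must first show that the vector to be shortened is nearly complementary.

**Theorem 2.5** (proximity). *Let $\gamma=87\alpha^2$. If $u\in F(z)$ and $(u,v)\in D(x,y)$, then there is a vector $d$ with*

$$u\in F(z+d),\qquad (u,v)\in D(x-d,y),\qquad |x-z-d|\le\gamma|u-v|. \tag{2.4}$$

*Proof.* Replace $\mathcal G$ by $\mathcal G(z+\cdot)+Az-u$, which is still the identity on the coordinates $j>n$. We may then assume $z=0$, $u=0$ and $0\in\mathcal G(0)$. Put

$$\xi=-Ay\in\mathcal G(x),\qquad \eta=v-Ax\in\mathcal G(y).$$

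The points $(0,0)$, $(x_j,\xi_j)$ and $(y_j,\eta_j)$ lie on the graph of $\mathcal G_j$. Thus

$$x_j\xi_j\ge0,\qquad y_j\eta_j\ge0,\qquad (y_j-x_j)(\eta_j-\xi_j)\ge0, \tag{2.5}$$

and $\xi_j=x_j$, $\eta_j=y_j$ for $j>n$. These relations survive a simultaneous sign change of the four numbers, which we use to shorten the case distinctions. Define

$$\mu_j=\min\{|x_j|,|\eta_j|\}\quad(j\le n),\qquad \mu_j=\max\{|x_j|,|\eta_j|\}\quad(j>n),$$

and let $J=\{j\le n\mid x_j\eta_j<0\}$. We bound $\mu$ separately on $J$ and on its complement.

*Step 1: the indices in $J$.* Apply Lemma 2.4 with

$$p=y-x,\qquad r=\eta-\xi=Ap+v,\qquad \ell_j=\min\{|p_j|,|r_j|\}.$$

This is allowed because $p_j=r_j$ for $j>n$. By (2.5) and the lemma, $p'_jr'_j\ge\ell_j^2$. Since $r'=Ap'+v$ and $A$ is skew,

$$|\ell|^2\le\langle p',v\rangle\le(2\alpha|v|+5\alpha|\ell|)\,|v|.$$

Hence $|\ell|\le6\alpha|v|$. If $j\in J$, say $x_j>0>\eta_j$, then $\xi_j\ge0\ge y_j$. So $|p_j|\ge|x_j|$ and $|r_j|\ge|\eta_j|$, that is, $\mu_j\le\ell_j$. Therefore $|\mu_J|\le6\alpha|v|$.

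*Step 2: the remaining indices.* Apply Lemma 2.4 with $p=y$, $r=Ay=-\xi$ and

$$\ell_j=\min\{|y_j|,|\xi_j|\}\quad(j\in J),\qquad \ell_j=\max\big\{\mu_j,\ \min\{|y_j|,|\xi_j|\}\big\}\quad(j\notin J).$$

We obtain $y'\sqsubseteq y$ and $\xi'=-Ay'\sqsubseteq\xi$, with $|y'|\le5\alpha|\ell|$. The numbers $\Gamma_j=x_j\xi'_j+y'_j\eta_j$ are nonnegative, and skewness gives

$$\sum_j\Gamma_j=\langle y',v\rangle. \tag{2.6}$$

We first claim that $y'_j\xi'_j\le\Gamma_j$ for all $j$. It suffices to consider $y_j>0$, $\xi_j>0$. If $y_j\le x_j$, then $y'_j\xi'_j\le x_j\xi'_j$. Otherwise (2.5) gives $\eta_j\ge\xi_j$, so $y'_j\xi'_j\le y'_j\eta_j$. This proves the claim. As $\langle y',\xi'\rangle=0$, it follows that

$$\sum_j\min\{|y_j|,|\xi_j|\}^2\le\sum_j|y'_j\xi'_j|\le2\sum_j\Gamma_j. \tag{2.7}$$

We next claim that $\mu_j^2\le\Gamma_j$ for $j\notin J$. For $j>n$ we have $y'_j=y_j$ and $\xi'_j=x_j$, so $\Gamma_j=x_j^2+y_j^2$. For $j\le n$ it suffices to consider $x_j>0$, $\eta_j>0$. If $y_j\ge x_j$, Lemma 2.4(b) gives $y'_j\ge\mu_j$, so $y'_j\eta_j\ge\mu_j^2$. Otherwise $\xi_j\ge\eta_j$, so $\xi'_j\ge\mu_j$ and $x_j\xi'_j\ge\mu_j^2$.

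Combining this claim with (2.6) and (2.7), we get

$$|\ell|^2\le3\langle y',v\rangle\le15\alpha|\ell|\,|v|.$$

So $|\mu_{J^c}|\le15\alpha|v|$. Together with Step 1, this gives $|\mu|\le17\alpha|v|$.

*Step 3: the exchange.* Apply Lemma 2.4 with $p=x$, $r=-\eta$ and $\ell=\mu$. We obtain $d\sqsubseteq x$ and $s=-Ad\sqsubseteq\eta$, with $d_js_j=0$ and

$$|x-d|\le2\alpha|v|+85\alpha^2|v|\le\gamma|v|.$$

All terms of $\sum_j(d_j\xi_j+y_js_j)$ are nonnegative, and the sum vanishes by skewness. So every term vanishes.

If $d_j\ne0$, then $\xi_j=s_j=0$, and $0\in\mathcal G_j(t)$ for every $t$ between $0$ and $x_j$. If $s_j\ne0$, then $y_j=d_j=0$, and $\mathcal G_j(0)$ contains the interval between $0$ and $\eta_j$. In all cases

$$s\in\mathcal G(d),\qquad \xi\in\mathcal G(x-d),\qquad \eta-s\in\mathcal G(y).$$

Since $\eta-s=v-A(x-d)$, these are the inclusions in (2.4). $\square$

**Corollary 2.6** (comparison of $D$ and $F$). *Suppose the domain of $\mathcal T$ is bounded.*

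(a) *If $(u,v)\in D(x,y)$, then $\operatorname{dist}(F^{-1}(u),x)\le\gamma|u-v|$.*

(b) *If $u\in F(z)$ and $v\in F(z')$, then some $(x,y)\in D^{-1}(u,v)$ has $|x-z|\le\gamma|u-v|$ and $|y-z'|\le\gamma|u-v|$.*

*Proof.* By (2.1) and (2.3), $F^{-1}$ and $D^{-1}$ map bounded sets to bounded sets. So $F$ and $D$ are onto, and (a) follows from (2.4). For (b), start with any point of $D^{-1}(u,v)$. Apply Theorem 2.5 to its first component and then, by the symmetry of (2.3), to its second. $\square$

**Example 2.2.** The square in $\gamma$ cannot be removed. For $0<a<1$, let $q=0$ and

$$M=\begin{pmatrix}0&a&-a\\-a&0&1\\a&-1&0\end{pmatrix},\qquad \mathcal T(z)=\big(a^3z_1,\ z_2,\ N_{\mathbb R_+}(z_3)\big).$$

Here $\alpha(M)=1/a$ and $\bar Z=\{0\}$. The points $x=(1,-a^2,a)$ and $y=(-a,-a^2,0)$ satisfy $0\in\mathcal T(x)+My$ and $v\in\mathcal T(y)+Mx$, with $v=a^2(-1-a-a^2,-1,1)$. Thus $|x|\ge\alpha(M)^2|v|/4$. Normalizing $M$ changes only the constant.

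## 3. Global Rate for Complementarity Problems.

Let $G=\mathcal H+S$, with $\mathcal H$ maximal monotone and $S$ skew, $\|S\|\le1$. Our basic iteration is a forward-backward step anchored at the starting point $p^0$. With $w^0=0$, it reads

$$\begin{aligned}\bar p^k&=\frac{p^0+kp^k}{k+1},&\tilde p^k&=\bar p^k-\frac{k}{k+1}w^k,\\ p^{k+1}&=(I+\mathcal H)^{-1}(\bar p^k-S\tilde p^k),&\quad w^{k+1}&=\bar p^k-p^{k+1}+S(p^{k+1}-\tilde p^k).\end{aligned}\tag{3.1}$$

By construction, $w^k\in G(p^k)$ for $k\ge1$. The iteration and its $O(1/N)$ residual rate are due to Lee and Kim [11] and, in composite form, to Cai, Oikonomou and Zheng [3]. We include a short proof.

**Lemma 3.1** (basic estimate). *If $0\in G(\hat p)$ and $|p^0-\hat p|\le\rho$, then $|w^N|\le2\rho/N$ and $|p^N-p^0|\le6\rho$ for all $N\ge1$.*

*Proof.* Put $W_k=kw^k$. For fixed $k$, let $g=(k+1)(\bar p^k-p^{k+1})$ and $\Delta=(k+1)(p^{k+1}-\tilde p^k)$. Then $W_k=g+\Delta$ and $W_{k+1}=g+S\Delta$. Also

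$$k(p^{k+1}-p^k)=p^0-p^{k+1}-g,\qquad (k+1)(p^{k+1}-p^k)=p^0-p^k-g.$$

The inequality $k(k+1)\langle w^{k+1}-w^k,p^{k+1}-p^k\rangle\ge0$ therefore says that

$$\langle W_{k+1},p^{k+1}-p^0+g\rangle\le\langle W_k,p^k-p^0+g\rangle.$$

Hence $V_k=\frac12|W_k|^2+\langle W_k,p^k-p^0\rangle$ satisfies $V_{k+1}-V_k\le\frac12(|S\Delta|^2-|\Delta|^2)\le0$. Since $V_0=0$,

$$\tfrac12|W_N|^2\le\langle W_N,p^0-p^N\rangle\le\langle W_N,p^0-\hat p\rangle,$$

which gives $|W_N|\le2\rho$.

Skewness now yields $|\Delta|\le|(I-S)\Delta|=|W_k-W_{k+1}|\le4\rho$. Because $p^{k+1}=(I+G)^{-1}(\bar p^k+S\Delta/(k+1))$, we get $(k+1)|p^{k+1}-\hat p|\le k|p^k-\hat p|+5\rho$. So $|p^N-\hat p|\le5\rho$. $\square$

Consider now any operator of the form

$$D(x,y)=\big(\mathcal H_1(x)+Cy,\ \mathcal H_2(y)-C^\top x\big),\qquad\|C\|\le1, \tag{3.2}$$

with $\mathcal H_1,\mathcal H_2$ maximal monotone. The operator (2.3) is the case $\mathcal H_1=\mathcal H_2=\mathcal G$, $C=A$.

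Given a *target* $(u,v)$ and *scales* $a,b>0$, substitute $x=a\tilde x$ and $y=b\tilde y$, subtract the target, and divide the two components by $b$ and $a$ respectively. The result is

$$\big(b^{-1}(\mathcal H_1(a\tilde x)-u)+C\tilde y,\ \ a^{-1}(\mathcal H_2(b\tilde y)-v)-C^\top\tilde x\big).$$

Its linear part is unchanged, whatever the ratio $a/b$. A *run* from $(x,y)$ consists of $N$ steps of (3.1) for this operator. In the original variables, it returns $(u',v')\in D(x',y')$.

Suppose some $(\hat x,\hat y)\in D^{-1}(u,v)$ has $|\hat x-x|\le a$ and $|\hat y-y|\le b$. Then Lemma 3.1 with $\rho=\sqrt2$ gives

$$|u'-u|\le3b/N,\qquad|v'-v|\le3a/N,\qquad|x'-x|\le9a. \tag{3.3}$$

The error in the first equation depends only on the scale of $y$, however far $x$ has to travel.

A *sweep* has as data the vectors $x^0,\bar y,\bar v$, numbers $\kappa\ge1$ and $\tau>0$, and an integer $m\ge1$. Put $u^0=0$ and $N=\lceil48\kappa m\rceil$. For $i=1,\dots,m$, let $(u^i,v^i)\in D(x^i,y^i)$ be the result of a run from $(x^{i-1},\bar y)$ with target $(u^{i-1},\bar v)$ and scales

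$$a_i=2^{m-i+1}\kappa\tau,\qquad b=\kappa\tau.$$

A sweep takes $O(\kappa m^2)$ steps. Successive refinement of scales is a familiar idea from network flows and separable programming [1, 8] and from iterative refinement for linear programs [6].

**Lemma 3.2** (one sweep). *Suppose that:*

(a) *some $(\hat x,\hat y)\in D^{-1}(0,\bar v)$ has $|\hat x-x^0|\le2^m\kappa\tau$ and $|\hat y-\bar y|\le\kappa\tau$;*

(b) *whenever $(u,v)\in D(x,y)$ and $|u|\le\tau$, some $(\hat x,\hat y)\in D^{-1}(u,\bar v)$ has $|\hat x-x|\le\kappa\max\{|v-\bar v|,\tau\}$ and $|\hat y-\bar y|\le\kappa\tau$.*

*Then $|u^m|\le\tau/16$, $|v^m-\bar v|\le\tau/8$ and $|x^m-x^0|\le18\cdot2^m\kappa\tau$.*

*Proof.* By (a), estimate (3.3) applies to the first run. If it applies to the first $i$ runs, then

$$|u^i|\le\frac{i\tau}{16m},\qquad|v^i-\bar v|\le\frac{2^{m-i}\tau}{8}.$$

By (b), some point of $D^{-1}(u^i,\bar v)$ then has its components within $2^{m-i}\kappa\tau=a_{i+1}$ of $x^i$ and within $b$ of $\bar y$. So (3.3) applies to the next run. The last assertion follows by summing the numbers $9a_i$. $\square$

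We can now describe the method. Let $z^0$ and $R>0$ be given with $\operatorname{dist}(\bar Z,z^0)\le R$. Normalize $\|M\|=\frac14$, scaling the tolerance $\varepsilon$ accordingly. Put $\kappa=5\gamma$ and $x^0=(z^0,Bz^0)$. One step of (3.1) for $F$ from $x^0$ gives a pair $\bar v\in F(\bar y)$. Set $\tau=4R$, and repeat the following *stage* while $2\tau>\varepsilon$.

1. Let $m\ge1$ be the least integer with $2^m\kappa\tau\ge2R+\kappa\tau$. Perform a sweep for the doubled operator (2.3), ending with $(u,v)\in D(x,y)$.
2. Perform $\lceil8\kappa\rceil$ steps of (3.1) for $F-u$ from $x$. Replace $\bar y$ by the final point and $\bar v$ by the resulting element of $F(\bar y)$. Halve $\tau$.

At the end, convert $\bar v\in F(\bar y)$ into a residual of $T$ by (2.2).

**Theorem 3.3** (global complexity). *Under Assumption 1.2, let $\|M\|$, $\chi$ and $R\ge\operatorname{dist}(\bar Z,z^0)$, $R>0$, be given. For every $\varepsilon>0$, the method returns $z$ and $w\in T(z)$ with*

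$$|w|\le\varepsilon,\qquad|z-z^0|=O\big(R+\chi^2\varepsilon/\|M\|\big)$$

*after*

$$O\big(\chi^2\log^3(2+\|M\|R/\varepsilon)\big) \tag{3.4}$$

*steps. Each step needs at most two resolvents $(I+c\mathcal T)^{-1}$, a bounded number of products with $M$ and $M^\top$, and $O(n)$ further operations. The working storage is $O(n)$.*

*Proof.* We may assume that $\|M\|=\frac14$. Fix $\bar z\in\bar Z$ with $|\bar z-z^0|\le R$.

We may also assume that $\mathcal T$ has bounded domain. Indeed, the method evaluates finitely many resolvents. Add to $\mathcal T$ the normal cone mapping of a cube whose interior contains $\bar z$ and all these resolvent values. This changes neither the computation nor the hypotheses. So Corollary 2.6 is available.

The point $p^*=(\bar z,B\bar z)$ is a zero of $F$, and $|p^*-x^0|\le2R$. By Lemma 3.1, $|\bar v|\le\tau$ initially. We show that a stage preserves this inequality.

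Corollary 2.6(b), applied to $0\in F(p^*)$ and $\bar v\in F(\bar y)$, gives $(\hat x,\hat y)\in D^{-1}(0,\bar v)$ with

$$|\hat x-x^0|\le2R+\gamma\tau,\qquad|\hat y-\bar y|\le\gamma\tau.$$

So condition (a) of Lemma 3.2 holds.

For condition (b), let $(u,v)\in D(x,y)$ with $|u|\le\tau$. Corollary 2.6(a) gives $p\in F^{-1}(u)$ with $|x-p|\le\gamma(|v-\bar v|+2\tau)$. Corollary 2.6(b) gives $(\hat x,\hat y)\in D^{-1}(u,\bar v)$ with $|\hat x-p|\le2\gamma\tau$ and $|\hat y-\bar y|\le2\gamma\tau$. Thus

$$|\hat x-x|\le\gamma(|v-\bar v|+4\tau)\le\kappa\max\{|v-\bar v|,\tau\}.$$

The sweep therefore ends with $|u|\le\tau/16$ and $|v|\le9\tau/8$. By Corollary 2.6(a), its point $x$ is within $2\gamma\tau\le\kappa\tau$ of $F^{-1}(u)$. By Lemma 3.1, the new $\bar v$ is within $\tau/4$ of $u$. Hence $|\bar v|\le\tau/2$, as required.

On termination, (2.2) gives a residual of norm at most $2\tau\le\varepsilon$. The number of stages and every $m$ are $O(\log(2+R/\varepsilon))$, and $\kappa=O(\chi^2)$. This proves (3.4).

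In the last stage, $\tau\le\varepsilon$ and $2^m\kappa\tau\le4R+2\kappa\tau$. The bound on $|z-z^0|$ now follows from Lemmas 3.1 and 3.2. If no stage is performed, it follows from Lemma 3.1 alone.

Finally, $B$ is never needed explicitly. In every point and residual computed, the last $n$ coordinates have the form $B\tilde t$, and it suffices to store $\tilde t$. These coordinates enter the first $n$ only through $B^2\tilde t=\frac12(M+M^\top)\tilde t$. $\square$

An upper bound on $\chi$ can be used in place of $\chi$. If none is known, try $1,2,4,\dots$ until the returned residual is at most $\varepsilon$. This increases (3.4) by a constant factor.

**Corollary 3.4** (special case of the LCP). *For a solvable monotone LCP with $M\neq0$, the method finds, within (3.4) steps, vectors $z,s\ge0$ with $\langle z,s\rangle=0$ and $|Mz+q-s|\le\varepsilon$. If $\delta$ is a radius for (1.2) at $\bar w=0$ with modulus $\alpha(M)$, then it finds a point within distance $\varepsilon$ of $\bar Z$ in*

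$$O\big(\chi^2\log^3(2+\chi R/\varepsilon+\|M\|R/\delta)\big)$$

*steps.*

*Proof.* Take $s=Mz+q-w$. For the second assertion, run the method to the tolerance $\min\{\varepsilon/\alpha(M),\delta/2\}$ and use Proposition 2.3. $\square$

The radius $\delta$, which determines how long (1.3) can stall, thus disappears from the residual bound. It enters the distance bound only through a logarithm. Unlike the bound in [4], (3.4) has no explicit dependence on the dimension, applies beyond linear programming, and remains uniformly bounded on the family in Example 2.1.

Theorem 3.3 also covers box-constrained variational inequalities, and the optimality system of any solvable monotone affine variational inequality, with $\chi$ computed from the matrix of that system. For nonpolyhedral $\mathcal T_j$ it bounds the residual without any growth condition, although a small residual need not then imply closeness to $\bar Z$.

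## 4. Global Rates for General Polyhedral Splittings.

We now drop separability. Let $D$ have the form (3.2), with $\mathcal H_1,\mathcal H_2$ polyhedral and maximal monotone. We say that $D^{-1}$ has *product values* if

$$D^{-1}(u,v)=X(u,v)\times Y(u,v)\qquad\forall(u,v).$$

The following lemma extends the Lipschitz dependence of the solutions of a linear program on its right-hand side [14]. The passage from upper Lipschitz continuity and inner semicontinuity to Lipschitz continuity follows an idea used by Robinson [17].

**Lemma 4.1** (partial Lipschitz continuity). *Suppose $D^{-1}$ has product values and growth modulus $\alpha$. Then its domain is a product $U\times V$. For $u,u'\in U$ and $v,v'\in V$,*

$$\operatorname{dist}(X(u,v'),x)\le\alpha|v-v'|\quad\forall x\in X(u,v),\qquad \operatorname{dist}(Y(u',v),y)\le\alpha|u-u'|\quad\forall y\in Y(u,v).$$

*Proof.* Put $\Phi=D^{-1}$. Its domain $\Omega$ is a finite union of polyhedra, hence closed, and so convex. By Proposition 1.1(b), all normal cones of $\Omega$ are products.

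Let $(u,v),(u',v')\in\Omega$, and let $(u-n_1,v'-n_2)$ be the projection of $(u,v')$ on $\Omega$. Both $(n_1,0)$ and $(0,n_2)$ are normal to $\Omega$ at this projection. Testing them against $(u,v)$ and $(u',v')$, respectively, gives $n_1=n_2=0$. So $\Omega$ is a product.

Next let $w\in\Omega$ and $x\in X(w)$, and let $d=(0,\dot v)$ satisfy $w+td\in\Omega$ for some $t>0$. We claim that

$$\operatorname{dist}(X(w+td),x)\to0\quad\text{as }t\downarrow0. \tag{4.1}$$

By monotonicity, $\langle\dot v,\cdot\rangle$ is bounded above on $Y(w)$. By polyhedrality, it attains its maximum at some $y$. Put $p=(x,y)$.

Near $(w,p)$, the graph of $\Phi$ coincides with the translate of a cone. This cone is the graph of a polyhedral monotone operator $\Phi'$. Continuity of $(I+\Phi)^{-1}$ shows that the range of $I+\Phi'$ contains a neighborhood of $0$. That range is a cone, so $\Phi'$ is maximal.

The domain of $\Phi'$ is thus a closed convex cone, and its polar is $\Phi'(0)$ by Proposition 1.1(b). The choice of $y$ gives $\langle d,\zeta\rangle\le0$ for all $\zeta\in\Phi'(0)$. Hence $d$ belongs to the domain of $\Phi'$. For $\zeta\in\Phi'(d)$ and small $t>0$, we have $p+t\zeta\in\Phi(w+td)$. This proves (4.1).

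Now fix $x\in X(u,v)$. Put $c=\alpha|v'-v|$ and $\varphi(t)=\operatorname{dist}(X(u,v+t(v'-v)),x)$ for $t\in[0,1]$. By (4.1), $\varphi$ is upper semicontinuous from the right. So the set of $t$ with $\varphi(1)\le\varphi(t)+c(1-t)$ contains its infimum $t^*$.

By (1.2), $\varphi(t^*)\le\varphi(t)+c|t-t^*|$ for all $t$ near $t^*$. This forces $t^*=0$, and therefore $\varphi(1)\le c$. The assertion about $Y$ is symmetric. $\square$

**Theorem 4.2** (complexity with product values). *Suppose $D^{-1}$ has product values and a given growth modulus $\alpha$. Suppose also that $D$ has a zero within a given distance $R>0$ of $(x^0,y^0)$. Then*

$$O\big((1+\alpha)\log^3(2+R/\varepsilon)\big)$$

*resolvents of $\mathcal H_1,\mathcal H_2$ and products with $C,C^\top$ suffice to find $(u,v)\in D(x,y)$ with $|u|,|v|\le\varepsilon$.*

*Proof.* One step of (3.1) gives $(\bar u,\bar v)\in D(\bar x,\bar y)$ with $|\bar u|,|\bar v|\le\tau:=2R$. We show how to halve such a bound $\tau$.

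Put $\kappa=1+2\alpha$, and take the least $m\ge1$ with $2^m\kappa\tau\ge R+\kappa\tau$. By Lemma 4.1, $X(0,\bar v)$ has a point within $R+\alpha\tau$ of $x^0$, and $Y(0,\bar v)$ has a point within $\alpha\tau$ of $\bar y$. If $(u,v)\in D(x,y)$ and $|u|\le\tau$, then $X(u,\bar v)$ has a point within $\alpha|v-\bar v|$ of $x$, and $Y(u,\bar v)$ has a point within $2\alpha\tau$ of $\bar y$.

So Lemma 3.2 applies. A sweep yields $|u|\le\tau/16$ and $|v|\le9\tau/8$.

Repeat the argument from the new point, with the two blocks interchanged and $2\tau$ in place of $\tau$. This yields $|v|\le\tau/8$ and $|u|\le\tau/16+\tau/4$. The bound has been halved, and the count is as in Theorem 3.3. $\square$

Product values occur whenever $\mathcal H_1$ and $\mathcal H_2$ are subdifferentials, because the saddle points of a function form a product. This includes extended linear-quadratic programming. They also occur in the setting of [20, Corollary 3.6], where neither operator need be a subdifferential.

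**Corollary 4.3** (special case of co-coercive $h$). *Let $\mathcal T$ be polyhedral and maximal monotone. Let $h$ be polyhedral and co-coercive with modulus greater than $\frac12$. Suppose $\operatorname{dist}(\bar Z,z^0)\le R$ for a given $R>0$, and let $\alpha$ be a given growth modulus of the inverse of*

$$D(x,y)=(\mathcal T(x)+y,\ h^{-1}(y)-x). \tag{4.2}$$

*Then a point with residual at most $\varepsilon$ can be found with $O((1+\alpha)\log^3(2+R/\varepsilon))$ resolvents of $\mathcal T$ and $h$ and two evaluations of $h$. If $h$ is affine, $\alpha$ may instead be a growth modulus of $T^{-1}$.*

*Proof.* The inclusion $(u,v)\in D(x,y)$ means that $y=h(x+v)$ and $u\in\mathcal T(x)+h(x+v)$. By [20, Proposition 2.2], the co-coercive part of such an inclusion is constant on its solution set. So $y$ is determined by $(u,v)$, and $D^{-1}$ has product values.

Apply Theorem 4.2 from $(z^0,h(z^0))$, computing resolvents of $h^{-1}$ from those of $h$ by Moreau's identity. Since $h$ is $2$-Lipschitz, the initial distance is at most $3R$. The vector $u+h(x)-y$ belongs to $T(x)$ and has norm at most $|u|+2|v|$.

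If $h(z)=Mz+q$, then $D^{-1}(u,v)=\{(x,h(x+v))\mid x\in T^{-1}(u-Mv)\}$. So a modulus $\alpha$ for $T^{-1}$ gives the modulus $5\alpha+2$ for $D^{-1}$. $\square$

Unlike (1.3), this method takes backward steps on $h$. We close by showing that a small growth modulus does not suffice for an arbitrary splitting. The proof adapts the resisting oracle of Nemirovski and Yudin [15].

**Proposition 4.4** (a lower bound). *Let $k\ge1$ and $n=2k+2$. Let $h(z)=Ez$, where $E$ is block diagonal with blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Consider any deterministic method that knows $h$ and accesses $\mathcal T$ through at most $k$ resolvent evaluations, with arbitrary step sizes. There is a polyhedral maximal monotone $\mathcal T$ such that $T$ has a zero of norm $1$, $T^{-1}$ has growth modulus $0$, and the output $z$ satisfies*

$$\operatorname{dist}(T(z),0)\ge\frac1{4(k+1)^2}.$$

*Proof.* We may assume that exactly $k$ queries are made. Put $\beta=(k+1)^{-1/2}$ and $\theta=\beta/(4(k+1))$. We construct orthonormal vectors $a_1,\dots,a_{k+1}$, and set

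$$\psi_j(x)=\theta\max\Big\{-\beta,\ \max_{i\le j}\big(\langle a_i,x\rangle-3i\theta\big)\Big\}.$$

If the $j$th query has point $p_j$ and step $c_j$, put $p'_j=(I-c_jE)^{-1}p_j$. Choose $a_j$ orthogonal to $a_1,\dots,a_{j-1}$ and to $p'_1,\dots,p'_j$. Answer with

$$x_j=(I+c_j(\partial\psi_j-E))^{-1}(p_j).$$

Subgradients of $\psi_j$ have norm at most $\theta$, so $|x_j-p'_j|\le\theta c_j/\sqrt{1+c_j^2}\le\theta$. Choose $a_{k+1}$ in the same way, with $p'_{k+1}=z$.

For $i>j$,

$$\langle a_i,x_j\rangle-3i\theta\le\theta-3i\theta<-\theta-3j\theta\le\langle a_j,x_j\rangle-3j\theta.$$

So the later pieces are inactive at $x_j$, and all answers are correct for $\mathcal T=\partial\psi_{k+1}-E$.

For this choice $T=\partial\psi_{k+1}$, and $-\beta\sum_ia_i$ is a zero of norm $1$. The inverse $T^{-1}$ is the subdifferential of a polyhedral convex function, so it has growth modulus $0$.

At $z$, the last piece has value $-\frac34\beta>-\beta$. Hence $T(z)\subset\theta\operatorname{conv}\{a_1,\dots,a_{k+1}\}$. Every element of this set has norm at least $\theta\beta=1/(4(k+1)^2)$. $\square$

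In this example $E$ has $\chi=1$, and the inverse of (4.2) has growth modulus $1$. Thus neither the separability in Theorem 3.3 nor the product values in Theorem 4.2 can simply be omitted.

Two questions are left open. The first is whether $\chi^2$ in (3.4) can be lowered to $\chi$; by Example 2.2, this cannot be done by sharpening Theorem 2.5. The second concerns $\mathcal T=N_C$ for a general polyhedron $C$ given by its projection, with an affine monotone $h$ that is not co-coercive. We do not know whether the growth modulus of $T^{-1}$ alone controls the complexity in that case.
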